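# Maximum Likelihood for Hidden Markov Models in Almost Linear Time via Forward-Backward Path Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models are usually fitted, and their order chosen, by maximizing a nonconcave likelihood. Existing guarantees either assume that the model is well conditioned, or need a running time whose exponent grows with the number of states. In this article, we show that neither is necessary. For a fixed number of states, a fixed alphabet and any $\gamma>0$, we give an algorithm that finds the global maximum of the log-likelihood of $N$ observations, up to an additive $1/N$, in time $O(N^{1+\gamma})$. It succeeds with high probability under every hidden Markov source of that size, with no rank, separation, positivity, stationarity or mixing condition. Consequently, properly learning the law of an entire trajectory in total variation is fixed-parameter tractable. The proof shows that the likelihood changes its structure at a bounded number of time scales. Between two such scales, an expansion over hidden paths gives a piecewise polynomial approximation of polylogarithmic complexity.

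## 1 Introduction

Hidden Markov models (HMMs) are the basic latent variable models for sequences, with uses in speech recognition, genomics and economics. Their parameters are commonly estimated by maximum likelihood, and their number of states by penalized maximum likelihood (Gassiat and Boucheron, 2003). Whether these estimators can be computed, and more generally whether HMMs can be learned efficiently, is a long-standing question in learning theory.

The known fast algorithms need extra assumptions. The guarantee of Yang et al. (2017) for the Baum–Welch algorithm requires mixing and a good initialization. Spectral methods require certain singular values to be bounded away from zero (Mossel and Roch, 2006; Hsu et al., 2012). Kakade et al. (2023) and Liu and Moitra (2025) weakened or removed such conditions, but their learners can query conditional distributions. From samples alone, a running time polynomial in the number of states $k$ would solve the noisy parity problem (Kearns et al., 1994; Mossel and Roch, 2006).

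For general HMMs on $q$ symbols, the natural goal is thus a running time $f(k,q)N^{O(1)}$, with an absolute exponent. The available algorithms do not reach it. The discretization of Abe and Warmuth (1992) leads to an exhaustive search in time $N^{O(k^2+kq)}$, and the predictor of Han et al. (2024) has a running time of the same form. Sharan et al. (2018) obtained average per-symbol Kullback–Leibler error $\epsilon$ from contexts of length $O(\epsilon^{-1}\log k)$. Their method becomes exponential when a whole trajectory must be accurate. To our knowledge, it has remained open whether the exponent can be made independent of $k$, even for a binary alphabet.

In this article, we show that the exponent can be taken arbitrarily close to one. In particular, the law of a length-$T$ trajectory of any $k$-state HMM can be properly learned to total variation error $\epsilon$ in time $f(k,q,\gamma)(T/\epsilon^2)^{1+\gamma}$.

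The main obstacle is that the filter of a nearly optimal model may remember a polynomially long past. This loss of ergodicity is also a known obstacle in the statistical theory (Gassiat and Keribin, 2000; Gassiat and van Handel, 2013). We address it in three steps. First, we confine hidden paths to *tubes*, defined by local forward and backward comparisons, and prove in Lemma 1 that path sums over tubes have analytic logarithms. Second, we prove in Theorem 1 that a bounded number of time scales suffices for every competitive parameter. Third, we prove in Theorem 2 that, between consecutive scales, almost all of the likelihood comes from paths that change tube only polylogarithmically often.

Several ingredients have precedents. Li and Schmidt (2017) combined polynomial approximation with real algebraic geometry to learn univariate Gaussian mixtures. Truncating the logarithm of a zero-free partition function is the method of Barvinok (2016), and analyticity for contracting filters appears in Han and Marcus (2006). Our potential extends the exterior power argument of Benoist et al. (2019). The tubes are a computable relative of the jets of nonhomogeneous Markov chains (Sonin, 2008).

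Section 2 states the problem and introduces the expansion. Section 3 presents the algorithm, and Section 4 its guarantees. All proofs are in the Appendix.

## 2 Problem and Path Expansion

### 2.1 Model

Let $\Theta_k$ be the set of $k$-state HMMs $\theta=(\mu,Q,E)$ on $q$ symbols, with initial law $\mu$, transition matrix $Q$ and emission matrix $E$. There are $D=k(k+q+1)$ coordinates. For a word $w=y_1\cdots y_\ell$, put
$$A_y=\mathrm{diag}\{E(\cdot,y)\}Q,\qquad A_w=A_{y_1}\cdots A_{y_\ell},\qquad p_\theta(w)=\mu A_w\mathbf 1 .$$
We observe $m\ge1$ independent trajectories of length $T$ from some $\theta^*\in\Theta_K$, and fit $k\le K$ states. The source may depend on $m$ and $T$. Since $\Theta_K$ contains all smaller models, the choice $k=K$ includes overfitting. Write $N=mT$, let $\mathcal L(\theta)$ be the log-likelihood, and let $A_w^*$ be the matrices of $\theta^*$.

Fix $\gamma\in(0,1]$ and an integer $n\ge N$ that controls the accuracy, and set
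$$\lambda=\lceil\log n\rceil^2,\qquad B=\lambda^4 .$$
Constants $C$ depend only on $(K,q,\gamma)$, and we assume throughout that $n\ge n_0(K,q,\gamma)$. For a matrix, $\|A\|$ is the sum of its absolute entries and $\sigma_r(A)$ is its $r$th largest singular value, with $\sigma_{k+1}=0$.

Let $\Theta_k^+$ consist of the parameters with all coordinates at least $n^{-3}$. Let $\mathcal G\subset\Theta_k^+$ be the grid of those whose coordinates are multiples of $n^{-3}$, so that $|\mathcal G|\le n^{3D}$. If $n\ge16D$, every $\theta$ has a rounding $\theta'\in\mathcal G$ with
$$p_{\theta'}(w)\ge e^{-T/(4n^2)}p_\theta(w)\qquad\text{for all } |w|=T. \tag{1}$$
To obtain it, multiply each probability vector by $1-Dn^{-3}$, round up to positive grid values, and add the missing mass to one coordinate.

The indices of $A_w(a,b)$ enter through at most three parameter factors. Hence, for $\theta\in\Theta_k^+$ and nonempty $w$,
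$$\max_{a,b}A_w(a,b)\le n^9\min_{a,b}A_w(a,b). \tag{2}$$

### 2.2 Forward-backward tubes

Let $M_1,\ldots,M_g$, with $g\le n$, be positive $k\times k$ matrices, and write $M_{t:s}=M_t\cdots M_s$. An entry of $M_{1:g}$ is a sum over paths $x_0,\ldots,x_g$ with weights $\prod_sM_s(x_{s-1},x_s)$. We organize this sum using other positive matrices $\widehat M_1,\ldots,\widehat M_g$, called the *guide*. Put $v_s=\widehat M_{s+1}\mathbf 1$ for $s<g$, $v_g=\mathbf 1$, and
$$\widehat P_s(a,b)=\frac{\widehat M_s(a,b)v_s(b)}{(\widehat M_sv_s)(a)},\qquad \kappa_s(b)=\frac{(\widehat M_{s+1}v_{s+1})(b)}{v_s(b)} .$$

The *spine* from a time $t$ and a state $a$ is given by $a_t=a$ and $a_s=\arg\max_b\widehat P_s(a_{s-1},b)$, with ties broken by a fixed rule. Let $\beta=1/(144k)$. The *tube* from $(t,a)$ consists of $J_t=\{a\}$ and, for $t<s<g$, the set $J_s$ of states $b$ satisfying
$$\widehat P_s(a_{s-1},b)\ge\beta\max_x\widehat P_s(x,b),\qquad \widehat P_{s+1}(b,a_{s+1})\ge\beta,\qquad \beta\kappa_s(b)\le\kappa_s(a_s). \tag{3}$$
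The first condition connects $b$ to the past of the spine, and the second to its future. Note that $a_s\in J_s$.

For $s>t$ and any state $b$, the *tube sum* $Z(t,a;s,b)$ is the total $M$-weight of the paths from $(t,a)$ to $(s,b)$ that lie in this tube at all intermediate times.

Every path has a unique decomposition into segments. Start the tube from $(0,x_0)$, cut the path when it first leaves that tube, start a new tube at the cut, and continue until time $g$. Let $W(a,b)$ be the weight of the paths from $(0,a)$ to $(g,b)$ with at most $B$ segments. Then $W\le M_{1:g}$ entrywise. Moreover, $W(a,b)$ is a polynomial in the tube sums, with nonnegative coefficients and degree at most $B$. Dynamic programming over the time, the state and the number of segments computes all tube sums and $W$ in $CBg^2$ additions and multiplications.

**Lemma 1.** *Let $\Psi$ be one of the following functions.*

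*(a) The logarithm of a tube sum, as a function of the log-entries of $M_1,\ldots,M_g$, centered at the log-entries of the guide.*

*(b) The logarithm of a nonzero polynomial with nonnegative coefficients and degree at most $B$, as a function of the logarithms of its arguments, with any real center.*

*Then the Taylor polynomial of $\Psi$ of order $2\lambda$ has error at most $e^{-\lambda}$ within sup-distance $1/(6B)$ of the center.*

## 3 Estimation Procedure

### 3.1 Piecewise polynomial approximation

We use two published facts.

**(F1)** Among any $J$ vectors in $\mathbb R^d$, one can find at most $d$ such that every vector is a combination of them with coefficients in $[-2,2]$. This takes $Jd^{O(1)}$ arithmetic operations (Awerbuch and Kleinberg, 2008).

**(F2)** Any $s$ polynomials of degree at most $\Delta\ge2$ in $D$ real variables realize at most $(s\Delta)^{O(D)}$ sign patterns. These can be listed in $(s\Delta)^{O(D)}$ arithmetic operations. For rational coefficients, the bit cost has an additional factor polynomial in their length (Renegar, 1992; Basu et al., 2006, Chapter 13).

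A *cell* is a subset of $\Theta_k^+$ described by polynomial inequalities. To *refine* a cell by polynomials $f_1,\ldots,f_J$ of degree at most $\Delta$, apply (F1) to their coefficient vectors, with $d=(\Delta+1)^D$. Divide $[-5B,5B]$ into intervals of length $1/(12Bd)$. Split the cell according to the intervals that contain the values of the selected polynomials, and discard the points where one of them is out of range. List the nonempty parts by (F2).

Refinement retains every $\theta$ with $\max_i|f_i(\theta)|\le5B$. On each new cell, every $f_i$ is within $1/(12B)$ of a known number $\widehat f_i$, computed from the midpoints of the intervals. The number of new cells is at most $(Bd)^{O(D)}$, regardless of $J$.

After a refinement we can *expand* a function $\Psi$ from Lemma 1. That is, we compute $\Psi\{\widehat f+z(f(\theta)-\widehat f)\}$ as a power series modulo $z^{2\lambda+1}$, with coefficients that are polynomials in $\theta$, and then set $z=1$. The result has degree at most $2\lambda\Delta$, and is within $e^{-\lambda}$ of $\Psi\{f(\theta)\}$ on the cell.

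### 3.2 Maximizing the likelihood

A *schedule* is a sequence of powers of two, $1=\ell_0<\cdots<\ell_L$, that stops at its first term $\ell_L\ge T$ and satisfies
$$L\le K^3+\lceil1/\gamma\rceil,\qquad \ell_{j+1}\le2T^\gamma\ell_j .$$
At level $j$, each trajectory is divided into consecutive *blocks* of length $\ell_j$, the last of which may be shorter. A *window* is a block of level $j+1$, viewed as a sequence of blocks of level $j$.

> **Algorithm 1.** Likelihood maximization over $\Theta_k$.
>
> **Input:** The trajectories, and $k,K,\gamma,n$.
>
> **Step 1:** Run Steps 2 to 4 for every schedule.
>
> **Step 2:** Split $\Theta_k^+$ into cells by the dyadic range of each coordinate. On each cell, approximate the logarithm of each coordinate by its Taylor polynomial of order $2\lambda$ at the upper endpoint. This gives polynomials $F_{w,ab}$ for $\log A_w(a,b)$ at level $0$.
>
> **Step 3:** For $j=0,\ldots,L-1$, process every current cell as follows, treating all windows together.
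>
> (3a) Refine by all $F_{w,ab}-F_{w,11}$. Use the exponentials of the resulting numbers as the guide.
>
> (3b) Expand the logarithm of each tube sum, and add back the terms $F_{w,11}$ of its blocks. Call the result $G(t,a;s,b)$.
>
> (3c) In each window put $\Lambda_0=0$ and $\Lambda_s=G(0,1;s,1)$. Refine by all $G(t,a;s,b)-\Lambda_s+\Lambda_t$.
>
> (3d) Expand $\log W(a,b)$ in these normalized arguments, and add $\Lambda_g$. This gives $F_{w,ab}$ at level $j+1$.
>
> **Step 4:** Refine by the polynomials for $\log\mu_a$ and by all $F_{w,ab}-F_{w,11}$ at level $L$. For each trajectory $w$, expand $\log\sum_{a,b}\mu_aA_w(a,b)$ in these arguments and add back $F_{w,11}$. Sum over the trajectories to get a polynomial $F$. Approximately maximize $F$ on each cell.
>
> **Step 5:** Evaluate $\mathcal L$ at all the maximizers by the forward recursion, and return the best one, $\widehat\theta_k$.

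In Step 3, the normalizations are exact. A tube sum is homogeneous of degree one in each block matrix it uses, and the terms $\Lambda_s-\Lambda_t$ telescope along the segments of a path. Each level multiplies the degree by only $(2\lambda)^2$, however many blocks a window contains.

In Step 4, the maximization uses bisection with (F2), first on the value and then on the coordinates. Appendix A.4 gives the details.

### 3.3 Determining the number of states

Given a penalty, we run Algorithm 1 for $k=1,\ldots,K$, and choose the $k$ that maximizes $\mathcal L(\widehat\theta_k)-\mathrm{pen}(k)$. An underfitted model needs to be optimized accurately only when it can win this comparison. Theorem 3 covers that case.

## 4 Theory

### 4.1 Time scales of the likelihood

For an $r\times k$ matrix $V$, let $\mathrm{vol}(V)$ be the sum of the absolute values of its $r\times r$ minors. Let $\delta>0$ be a small constant depending only on $k$, to be fixed in Appendix A.3. The following definitions refer to a given $\theta\in\Theta_k^+$.

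A word $w$ is *$r$-stable* if there is a nonzero, nonnegative $r\times k$ matrix $U$ such that
$$\mathrm{vol}(UA_{w'})^{1/r}\ge(1-\delta)\,\|UA_{w'}\|/r \tag{4}$$
for every prefix $w'$ of $w$, including the empty one. In words, $r$ filters keep nearly equal likelihoods and nearly disjoint supports. Every contiguous subword of an $r$-stable word is $r$-stable.

A run of consecutive blocks is *calm* if, for some $1\le r\le k$, their concatenation is $r$-stable and each block $w$ satisfies
$$\sigma_{r+1}(A_w)\le e^{-\lambda/2}\|A_w\| .$$
A window is *regular* if it splits into at most $\lambda^2$ pieces, each a calm run or a single block.

Two informal examples illustrate the definitions.

**Example 1.** Two coins with biases $1/2\pm\eta$ switch very rarely. Typical words are $2$-stable up to a length of order $\eta^{-2}$. Somewhat beyond this length, the data identify the coin and $A_w$ has nearly rank one.

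**Example 2.** The hidden state records the parity of the past symbols, with rare errors, and barely affects the next symbol. The hidden chain mixes quickly, yet long words are $2$-stable. The mixing times of the hidden chain therefore do not determine the relevant scales.

**Theorem 1.** *For every $\theta^*\in\Theta_K$, the following holds with probability at least $1-1/n$. Every $\theta\in\mathcal G$ with $\mathcal L(\theta)\ge\mathcal L(\theta^*)-\lambda/4-1$ has a schedule for which all windows are regular.*

The algorithm knows neither the calm runs nor their values of $r$. The next result shows that a guide of constant accuracy is enough.

**Theorem 2.** *Let $M_1,\ldots,M_g$ be the block matrices of a regular window for $\theta\in\Theta_k^+$. Suppose each $\widehat M_s$ is entrywise within a factor $e^{0.01}$ of a scalar multiple of $M_s$. Then, for all indices,*
$$W(a,b)\ge(1-e^{-\lambda})M_{1:g}(a,b),\qquad e^{-B}\|M_{t+1:s}\|\le Z(t,a;s,b)\le\|M_{t+1:s}\| .$$

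### 4.2 Guarantees for the proposed algorithm

**Theorem 3.** *Let $n\ge\max(N,n_0)$. On every input, Algorithm 1 runs in time*
$$NT^\gamma(\log n)^{c},\qquad c=O\{(K^3+1/\gamma)^2D^2\}.$$
*For every $\theta^*\in\Theta_K$, with probability at least $1-1/n$,*
$$\sup_{\Theta_k}\mathcal L\ge\mathcal L(\theta^*)-\lambda/4\quad\Longrightarrow\quad\mathcal L(\widehat\theta_k)\ge\sup_{\Theta_k}\mathcal L-1/n .$$
*The premise always holds when the source has at most $k$ states.*

For the procedure of Section 3.3, suppose the penalties of $1,\ldots,K$ differ by at most $\lambda/4$. This includes BIC. Any order that maximizes the penalized likelihood then satisfies the premise, by comparison with order $K$. So the procedure maximizes the penalized likelihood to within $1/n$, with probability at least $1-K/n$.

**Theorem 4.** *Let $\theta^*\in\Theta_k$, $\epsilon\in(0,1)$ and $\gamma\in(0,1]$. From $m=O\{D\epsilon^{-2}\log(DT/\epsilon)\}$ trajectories, one can compute $\widehat\theta\in\Theta_k$ in time $f(k,q,\gamma)(T/\epsilon^2)^{1+\gamma}$ such that, with probability at least $0.99$,*
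$$\frac12\sum_{|w|=T}|p_{\widehat\theta}(w)-p_{\theta^*}(w)|\le\epsilon .$$
*The constant in the sample size is absolute, and $f$ does not depend on $\theta^*$.*

These results have three limitations. The function $f$ is very large, so the algorithm is not a practical replacement for Baum–Welch. The alphabet size is treated as a parameter. Finally, the accuracy guarantee concerns data generated by an HMM, and we make no claim for arbitrary sequences.

## References

Abe, N. and Warmuth, M. K. (1992). On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning* 9.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

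Benoist, T., Fraas, M., Pautrat, Y. and Pellegrini, C. (2019). Invariant measure for quantum trajectories. *Probab. Theory Related Fields* 174.

Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* 49.

Gassiat, E. and Keribin, C. (2000). The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.* 4.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59.

Han, G. and Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory* 52.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78.

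Kakade, S. M., Krishnamurthy, A., Mahajan, G. and Zhang, C. (2023). Learning hidden Markov models using conditional samples. *COLT*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

Li, J. and Schmidt, L. (2017). Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. *COLT*.

Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *STOC*.

Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canad. J. Math.* 26.

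Sonin, I. M. (2008). The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4.

Yang, F., Balakrishnan, S. and Wainwright, M. J. (2017). Statistical and computational guarantees for the Baum–Welch algorithm. *J. Mach. Learn. Res.* 18.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Perturb the center by complex numbers of modulus at most $\rho=1/(3B)$. We show that $\Psi$ is holomorphic on this polydisc and changes by at most $n$. Cauchy's estimate along complex lines then bounds the Taylor remainder at half the radius by $n2^{-2\lambda}\le e^{-\lambda}$.

In case (b), each monomial is multiplied by a number within $e^{1/3}-1<1/2$ of one. So is their sum, and the claim follows.

In case (a), normalize the guide weights of the paths counted in $Z(t,a;s,b)$. This gives a Markov chain $(x_j)$ with path probabilities proportional to
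$$\prod_{t<j\le s}\widehat P_j(x_{j-1},x_j)\prod_{t<j<s}\kappa_j(x_j).$$
Suppose $j+2<s$, $x\in J_j$ and $x''\in J_{j+2}$. By (3),
$$\beta^2\le\frac{\sum_{x'\in J_{j+1}}\widehat P_{j+1}(x,x')\kappa_{j+1}(x')\widehat P_{j+2}(x',x'')}{\kappa_{j+1}(a_{j+1})\max_{x'}\widehat P_{j+2}(x',x'')}\le\beta^{-1},$$
where the lower bound uses the term $x'=a_{j+1}$. Hence every row of the two-step transition matrix dominates $\beta^3\nu$, for a probability vector $\nu$ depending only on $j$.

Denote the perturbations by $\varepsilon_i(x,x')$, and put
$$\phi_j(x)=\mathbb E\Big[\exp\sum_{j<i\le s}\varepsilon_i(x_{i-1},x_i)\,\Big|\,x_j=x\Big].$$
The tube sum is multiplied by $\phi_t(a)$. We show by backward induction over $j=t,t+2,\ldots$, with $j<s$, that $\phi_j=c_j(1+\psi_j)$ for a scalar $c_j$ and a function with $\max|\psi_j|\le1/2$. At the last such $j$, at most two steps remain, so we can take $c_j=1$. For earlier $j$,
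$$\big|\phi_j(x)/c_{j+2}-1-\beta^3\nu\psi_{j+2}\big|\le(1-\beta^3)/2+5\rho .$$
Take $c_j=c_{j+2}(1+\beta^3\nu\psi_{j+2})$. Since $\rho\le\beta^3/20$,
$$\max|\psi_j|\le\frac{(1-\beta^3)/2+5\rho}{1-\beta^3/2}\le\frac12 .$$
Thus $\phi_t(a)$ is a product of at most $n$ holomorphic factors, each within $1/2$ of one. This proves the claim. $\square$

### A.2 Proof of Theorem 1

The proof has four steps. We define a potential, show that it contracts, build the schedule, and verify regularity. We use Lemma 2 of Appendix A.6. Fix $\theta\in\mathcal G$, and let $(X_t,Y_t)$ be the hidden states and symbols of the source.

**Step 1.** For a set $R$ of source states and an initial law $\varphi$, put
$$P^R_\varphi(w)=\mathbb P_\varphi(Y_1\cdots Y_\ell=w,\ X_1,\ldots,X_\ell\notin R).$$
For $1\le r\le k$, define
$$\Phi(R,r,\ell)=\sup_{\varphi,\ \mathrm{vol}(V)=1}\ \sum_{|w|=\ell}\mathrm{vol}(VA_w)^{1/(2r)}P^R_\varphi(w)^{1/2},$$
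where $V$ is a real $r\times k$ matrix. Set $\Phi(R,k+1,\ell)=0$.

Lemma 2(b) and the Cauchy–Schwarz inequality give $\Phi\le1$. Also $P^R_\varphi(ww')=P^R_\varphi(w)P^R_{\varphi_w}(w')$, where $\varphi_w$ is the conditional law of the next state. Hence $\Phi$ is submultiplicative and nonincreasing in $\ell$. Since $\sigma_r(A)^r$ is at most the sum of all absolute $r\times r$ minors of $A$, taking for $V$ the coordinate projections gives
$$\sum_{|w|=\ell}\sigma_r(A_w)^{1/2}P^R_\varphi(w)^{1/2}\le2^k\Phi(R,r,\ell). \tag{5}$$

We maintain a length $\ell$, a set $S$ of source states, and integers $r_a\in\{1,\ldots,k\}$, such that
$$\Phi(S,1,\ell)\le e^{-\lambda},\qquad \Phi(S\setminus\{a\},r_a+1,\ell)\le e^{-\lambda}\quad\text{for all } a\in S. \tag{6}$$
This holds initially with $\ell=1$, $S=\{1,\ldots,K\}$ and $r_a=k$.

**Step 2.** Assume (6). Suppose that, for some $a\in S$ and $\tau\ge1$,
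$$\mathbb P_a\big(X_1,\ldots,X_\tau\notin S\setminus\{a\},\ Y_1\cdots Y_\tau\text{ is }r_a\text{-stable}\big)\le1/2. \tag{7}$$
Write $R=S\setminus\{a\}$ and $r=r_a$. We claim that
$$\Phi(R,r,2\ell+\tau)\le1-\delta/8. \tag{8}$$

First take a row-stochastic $r\times k$ matrix $U$, and words of length $\ell+\tau$. Then $\nu(w)=\|UA_w\|/r$ is a probability law, and $\mathrm{vol}(UA_w)^{1/r}\le\nu(w)$ by Lemma 2(a). Let $\mathcal W$ be the set of words for which this $U$ satisfies (4) at every prefix. Group the other words by their shortest violating prefix and apply Lemma 2(b) to the extensions. This gives
$$\sum_{w\notin\mathcal W}\mathrm{vol}(UA_w)^{1/r}\le(1-\delta)\nu(\mathcal W^c).$$

Split $P^R_\varphi=P'+P''$, where $P'$ counts the paths that visit $a$ in the first $\ell$ steps. The paths counted by $P''$ avoid $S$ in those steps. Applying Cauchy–Schwarz to the last $\tau$ symbols,
$$\sum_w\{\nu(w)P''(w)\}^{1/2}\le\Phi(S,1,\ell)\le e^{-\lambda}.$$
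Subwords of stable words are stable. So (7) and the strong Markov property give $x:=P'(\mathcal W)\le1/2$. Two more applications of Cauchy–Schwarz yield
$$\begin{aligned}\sum_w\mathrm{vol}(UA_w)^{1/(2r)}P^R_\varphi(w)^{1/2}&\le\sqrt{\nu(\mathcal W)x}+\sqrt{(1-\delta)\nu(\mathcal W^c)(1-x)}+e^{-\lambda}\\&\le\sqrt{1-\delta/2}+e^{-\lambda}.\end{aligned} \tag{9}$$

Now take any $V$ with $\mathrm{vol}(V)=1$. Split a word of length $2\ell+\tau$ as $ww'$ with $|w|=\ell$. Apply Lemma 2(c), raise to the power $1/(2r)$, and sum over $w'$ and then $w$. By (9) and Lemma 2(b), the main term contributes at most $\sqrt{1-\delta/2}+e^{-\lambda}$.

For the error term, put $b_w=\{\|A_w\|P^R_\varphi(w)\}^{1/2}$ and $s_w=\sigma_{r+1}(A_w)/\|A_w\|$. We have $\sum_wb_w\le\sqrt k$, and the same bound holds for the sum over $w'$. By Hölder's inequality, (5) and (6), the error term contributes at most
$$n^C\sum_wb_ws_w^{1/(2r)}\le n^{C}\sqrt k\,\Big(\sum_wb_ws_w^{1/2}\Big)^{1/r}\le n^{C}\sqrt k\,(2^ke^{-\lambda})^{1/r}.$$
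This tends to zero, which proves (8).

**Step 3.** Suppose (6) holds with $\ell<T$ and $S\ne\emptyset$. Let $\tau$ be the smallest integer in $[1,T]$ at which (7) holds for some $a\in S$, and let $\tau=T$ if there is none. Let $\ell^+$ be the smallest power of two that is at least $\lceil8\lambda/\delta\rceil(2\ell+\tau)$. The next length is
$$\ell'=\min\{\ell^+,\ 2^{\lceil\gamma\log_2T\rceil}\ell\}.$$
Stop if $\ell'\ge T$. Otherwise, update as follows.

- If $\ell'<\ell^+$, keep $S$ and all $r_a$.
- If $\ell'=\ell^+$, then (8) gives $\Phi(S\setminus\{a\},r_a,\ell')\le e^{-\lambda}$. When $r_a>1$, decrease $r_a$ by one. When $r_a=1$, remove $a$ from $S$ and reset the other integers to $k$.

In each case (6) holds at length $\ell'$. We also stop if $S$ becomes empty. There are at most $\lceil1/\gamma\rceil$ steps with $\ell'<\ell^+$, and at most $K^2k$ with $\ell'=\ell^+$. The construction depends on $(\theta,\theta^*)$ but not on the data.

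**Step 4.** We intersect three events, each of probability at least $1-1/(3n)$.

*First event.* For a subword $w$ at a given position of the data, let $p^*(w\mid\text{past})$ be its conditional probability under the source. The ratios $\|A_w\|/p^*(w\mid\text{past})$ and $\|A_w^*\|/p^*(w\mid\text{past})$ have means at most $K$. The likelihood ratio of all trajectories but a given one has mean at most one. By Markov's inequality and a union bound, all these ratios are at most $n^C$, for all positions and all $\theta\in\mathcal G$.

Split the likelihood into $w$, the two remaining parts of its trajectory, and the other trajectories. This gives $e^{\mathcal L(\theta)-\mathcal L(\theta^*)}\le n^C\|A_w\|/\|A_w^*\|$. So every $\theta$ in the statement of the theorem satisfies
$$\|A_w\|\ge e^{-\lambda/2}\|A_w^*\|\quad\text{for every subword }w\text{ of the data}. \tag{10}$$

*Second event.* Let $(R,r,\ell)$ be a triple appearing in (6) during the construction, and fix an interval of length $\ell$ in a trajectory. Since $P^R_\varphi(w)\le\|A_w^*\|$, inequality (5) gives
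$$\mathbb P\big(\text{the hidden path avoids }R,\ \sigma_r(A_w)>e^{-\lambda}\|A_w^*\|\big)\le2^ke^{-\lambda/2}.$$
A union bound excludes these cases for all intervals, triples and $\theta\in\mathcal G$. Together with (10), this has two consequences.

- Every interval of length $\ell$ contains a visit to $S$, because $\sigma_1(A_w)\ge\|A_w\|/k$. In particular, the construction does not stop with $S=\emptyset$, so it produces a schedule.
- Every block of length $\ell$ whose hidden path avoids $S\setminus\{a\}$ has $\sigma_{r_a+1}(A_w)\le e^{-\lambda/2}\|A_w\|$.

*Third event.* Consider a window of length at most $\ell'\le C\lambda(\ell+\tau)$. If $\tau\le\ell$, it has at most $C\lambda\le\lambda^2$ blocks and is regular.

Otherwise, perform successive trials. Wait for a time $t$ with $a=X_t\in S$. End the trial at the first $t'\ge t$ such that $X_{t'}\in S\setminus\{a\}$ or $Y_t\cdots Y_{t'}$ is not $r_a$-stable. Then resume waiting at $t'+1$. For this definition we let the source run beyond time $T$.

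By the minimality of $\tau$, each trial occupies at least $\tau$ time points with conditional probability at least $1/2$. At most $C\lambda$ such long trials start in the window. A binomial tail bound shows that at most $C'\lambda$ trials start there in total, except with probability $e^{-\lambda}$. The third event is that this holds for all windows and all $\theta\in\mathcal G$.

On the three events, the full blocks inside each $[t,t'-1]$ form a calm run. Each gap before, between or after these intervals has length at most $\ell$, and so meets at most two blocks. There is at most one short block. The window therefore splits into at most $C\lambda\le\lambda^2$ pieces. $\square$

### A.3 Proof of Theorem 2

We first describe the posterior chain on a calm run, then compare it with the tubes, and finally combine the runs. Constants in $O(\cdot)$ depend only on $k$, and $\delta$ is chosen small enough for the finitely many inequalities below.

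**Step 1.** Relabel the blocks of a calm run as $1,\ldots,h$, and let $U$ satisfy (4). Draw $(I,\xi_0,\ldots,\xi_h)$ with probability proportional to $U(I,\xi_0)\prod_sM_s(\xi_{s-1},\xi_s)$. This is a Markov chain with transitions
$$P_s(a,b)=M_s(a,b)H_s(b)/H_{s-1}(a),\qquad H_s=M_{s+1:h}\mathbf 1,\quad H_h=\mathbf 1 .$$
By (2), all entries of $P_s$ are at least $n^{-C}$, and $\sigma_{r+1}(P_s)\le n^Ce^{-\lambda/2}$. Let $\pi_s^i$ be the law of $\xi_s$ given $I=i$, and put $\bar\pi_s=\sum_i\pi^i_s$.

By (4) and Lemma 2(a), the geometric mean of the row sums of $UM_{1:s}$ is at least $1-\delta$ times their arithmetic mean. So these row sums are within a factor $2$ of each other, and $\mathbb P(I=i)\ge1/(2k)$.

The matrix with rows $\pi_h^i$ has volume at least $(1-\delta)^r$. Hence $\langle\pi_h^i,\pi_h^j\rangle\le k\delta$ for $i\ne j$. Consequently $I'=\arg\max_i\pi_h^i(\xi_h)$ satisfies $\mathbb P(I'\ne I)=O(\delta^{1/2})$.

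Let $f_s^i(a)$ be the probability that $I'=i$ for the chain started at $(s,a)$. We claim that
$$P_s(a,b)=\sum_if_{s-1}^i(a)\pi_s^i(b)+O\{\delta^{1/2}\bar\pi_s(b)\}. \tag{11}$$
Let $\Pi_s$ have rows $\pi_s^i$, and let $\mathsf F_s$ have columns $f_s^i$. Then $\Pi_s\mathsf F_s=\mathrm{Id}+O(\delta^{1/2})$, so $\sigma_r(\Pi_s)$ is bounded below by a positive constant.

Let $\bar P$ be a best approximation of $P_s$ of rank at most $r$. The matrix $\Pi_{s-1}\bar P$ is within $n^Ce^{-\lambda/2}$ of $\Pi_s$. It therefore has rank $r$, and its rows span those of $\bar P$ with bounded coefficients. Thus $P_s=\Gamma\Pi_s$ up to an error $n^Ce^{-\lambda/2}$, where $\Gamma=O(1)$. Multiplying by $\mathsf F_s$ gives $\Gamma=\mathsf F_{s-1}+O(\delta^{1/2})$. The additive error is absorbed because $\bar\pi_s(b)\ge n^{-C}$. This proves (11).

**Step 2.** For $s<h$, equation (11) gives
$$\frac{(M_{s+1}\mathbf 1)(a)}{H_s(a)}=\sum_b\frac{P_{s+1}(a,b)}{H_{s+1}(b)}=\sum_i\{f_s^i(a)+O(\delta^{1/2})\}\frac{(UM_{1:s+1}\mathbf 1)_i}{(UM_{1:h}\mathbf 1)_i}.$$
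The last ratios are within a factor $4$ of each other. So the left side varies over $a$ by a factor at most $5$. For $s\le h-2$, the same holds for $(M_{s+1}M_{s+2}\mathbf 1)(a)/H_s(a)$, which is a $P_{s+1}$-average of the corresponding function at time $s+1$. Allowing for the error of the guide, we obtain
$$\frac16\le\frac{\widehat P_s(a,b)}{P_s(a,b)}\le6\quad(1\le s\le h-1),\qquad \frac{\max\kappa_s}{\min\kappa_s}\le27\quad(1\le s\le h-2). \tag{12}$$

**Step 3.** Call a state $b$ *$i$-pure* at time $s$ if
$$f_s^i(b)>1-\delta^{1/4}\quad\text{and}\quad\mathbb P(I=i,\xi_s=b)>(1-\delta^{1/4})\mathbb P(\xi_s=b).$$
Given $I=i$, the process $1-f_s^i(\xi_s)$ is a nonnegative martingale with mean $O(\delta^{1/2})$. Given $I'=i$, the process $\mathbb P(I\neq i\mid\xi_s)$ is a nonnegative reverse martingale with mean $O(\delta^{1/2})$. By Doob's maximal inequality in both directions, the whole path is $I$-pure with probability $1-O(\delta^{1/4})$.

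From (11) and the definition of purity,
$$\begin{aligned}&P_s(x,b)\le2\bar\pi_s(b)&&\text{for all }x,b,\\&P_s(a,b)=\pi^i_s(b)+O\{\delta^{1/4}\bar\pi_s(b)\}&&\text{if }a\text{ is }i\text{-pure at time }s-1,\\&\pi_s^i(b)=\{1-O(\delta^{1/4})\}\bar\pi_s(b)&&\text{if }b\text{ is }i\text{-pure at time }s.\end{aligned} \tag{13}$$
We derive two properties.

*(P1) If $P_s(a,b)\ge1/(6k)$, then $b$ is pure. The chain started at $(s,b)$ stays pure, with the same label, until time $h$ with probability at least $1/2$. If in addition $a$ is $i$-pure, then $b$ is $i$-pure and $\pi_s^i(b)\ge1/(7k)$.*

The first line of (13) gives $\mathbb P(\xi_s=b)\ge1/(24k^2)$. So the whole path is pure with probability at least $1/2$ given $\xi_s=b$. The first two assertions follow from this and the Markov property. If $a$ is $i$-pure, the second line of (13) gives $\pi^i_s(b)\ge1/(7k)$, and the third line excludes every other label.

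*(P2) Let $1\le s\le h-2$. If a spine is $i$-pure at time $s-1$, then it is $i$-pure at times $s$ and $s+1$, and its set $J_s$ contains every $i$-pure state.*

By (12), both steps of the spine have probability at least $1/(6k)$, so (P1) applies. For an $i$-pure $b$, (13) then gives
$$P_s(a_{s-1},b)\ge\bar\pi_s(b)/2\ge\max_xP_s(x,b)/4,\qquad P_{s+1}(b,a_{s+1})\ge1/(8k).$$
Together with (12), these verify all three conditions in (3).

**Step 4.** Call a time $s$ a *break* unless $\xi_{s-1}$ and $\xi_s$ are pure with the same label. From any state, the chain moves to its most likely successor with probability at least $1/k$. By (P1), after any stopping time there is thus at most one further break with probability at least $1/(2k)$. Hence, from any initial state,
$$\mathbb P(\text{at least }8k\lambda\text{ breaks})\le\{1-1/(2k)\}^{4k\lambda}\le e^{-2\lambda}.$$
By (P2), there is a break in $(t,t']$ whenever $0\le t<t'\le h-2$ are consecutive cuts. So the number of cuts in the run exceeds the number of breaks by at most three.

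Now consider the normalized path weights of the whole window, with fixed endpoints $a,b$. Given its state at the start of a calm run, the path on that run has density at most $n^C$ with respect to the chain $(P_s)$. This follows from (2), or from $P_h(\cdot,b)\ge n^{-C}$ if the run ends the window.

Therefore, except for a fraction $\lambda^2n^Ce^{-2\lambda}\le e^{-\lambda}$ of the weight, the path has at most $\lambda^2(8k\lambda+3)+1\le B$ segments. This proves the bound on $W$.

**Step 5.** The upper bound on $Z(t,a;s,b)$ is immediate. For the lower bound, intersect the pieces of the window with the blocks $t+1,\ldots,s$. A subrun of a calm run is calm. Keep only the paths that are on the spine at the boundaries between pieces. We claim that each piece contributes at least $n^{-C}$ times the norm of its matrix product.

For a piece with at most two blocks, follow the spine up to the required endpoint and use (2).

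For a calm piece with $h\ge3$ blocks, follow the spine for one step, stay pure with the same label until time $h-2$, return to the spine, and move to the required endpoint. By (P2), these paths stay in the tube. By (P1) and the lower bound on the transition probabilities, they have probability at least $n^{-C}$ under $(P_s)$. Their weight is this probability times an entry of $H_0$, and that entry is at least $n^{-C}\|M_{1:h}\|$. This proves the claim.

Multiplying over the pieces and using submultiplicativity of the norm gives
$$Z(t,a;s,b)\ge n^{-C\lambda^2}\|M_{t+1:s}\|\ge e^{-B}\|M_{t+1:s}\| .\qquad\square$$

### A.4 Proof of Theorem 3

**Step 1.** Put $e_j=n^{j+1}e^{-\lambda}$. We first show that, on every cell at level $j$,
$$F_{w,ab}(\theta)\le\log A_w(a,b)+e_j. \tag{14}$$
At level $0$ the absolute error is at most $e_0$. For the inductive step, let $\widetilde W$ be the sum $W$ formed from the matrices $\exp\{F_{w,ab}(\theta)\}$ of the blocks of a window. By Lemma 1, the new polynomial is within $(B+1)e^{-\lambda}$ of $\log\widetilde W(a,b)$. The matrix $\widetilde W$ is at most the full product of these matrices. Since $ne_j+(B+3)e^{-\lambda}$ exceeds the resulting error, and windows have at most $n$ blocks, this proves (14) with $e_j$ replaced by $2^je_j$. From now on $e_j$ denotes this larger quantity, which is at most $n^Ce^{-\lambda}$.

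**Step 2.** Assume the premise of the theorem and the event of Theorem 1. Let $\theta^\circ$ maximize $\mathcal L$ on $\mathcal G$. By (1),
$$\mathcal L(\theta^\circ)\ge\sup_{\Theta_k}\mathcal L-1/(4n).$$
So some schedule makes all windows regular for $\theta^\circ$. For this schedule, we show by induction that $\theta^\circ$ is never discarded, and that on its cell
$$F_{w,ab}(\theta^\circ)\ge\log A_w(a,b)-e_j. \tag{15}$$

By (2), (14) and (15), the polynomials in (3a) are at most $9\log n+2e_j\le5B$ in absolute value at $\theta^\circ$. So $\theta^\circ$ is retained, and the guide of its cell satisfies the condition of Theorem 2.

Next, (2) gives
$$n^{-C}\|M_{1:t}\|\,\|M_{t+1:s}\|\le\|M_{1:s}\|\le\|M_{1:t}\|\,\|M_{t+1:s}\| .$$
By the bound on $Z$ in Theorem 2, the polynomials in (3c) are therefore at most $2B+C\log n\le5B$ in absolute value at $\theta^\circ$. So it is retained again. The bound on $W$ shows that the error at the next level is at most $ne_j+(B+3)e^{-\lambda}\le e_{j+1}$, which proves (15).

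The refinement in Step 4 of the algorithm retains $\theta^\circ$ for the same reason as (3a). On its final cell, Lemma 1(b) gives
$$F\le\mathcal L+n^{-2},\qquad F(\theta^\circ)\ge\mathcal L(\theta^\circ)-n^{-2}.$$

Bisection over $[-n^2,1]$ finds a value $v$ within $1/(4n)$ of $\sup F$ such that $\{F\ge v\}$ meets the cell. Cells with no feasible value in this range are skipped. Bisection on the coordinates then finds a box in $[0,1]^D$, of side at most $n^{-7}$, that meets this set.

Take the lower corner of the box, and add the missing mass to one coordinate of each probability vector. Every coordinate is at least $1-n^{-4}$ times that of a feasible point, so the loss in log-likelihood is at most $4n^{-3}$. The total loss is less than $3/(4n)$. It thus suffices to evaluate $\mathcal L$ to accuracy $n^{-2}$ in Step 5 of the algorithm.

**Step 3.** Put $\bar L=K^3+\lceil1/\gamma\rceil$. All degrees are at most $(2\lambda)^{2\bar L+2}$, so the polynomial spaces have dimension $\lambda^{O(\bar LD)}$. Each refinement multiplies the number of cells by $\lambda^{O(\bar LD^2)}$, and adds $\lambda^{O(\bar LD)}$ inequalities to their descriptions. There are $O(\bar L)$ successive refinements and $\lambda^{O(\bar L)}$ schedules. So the total number of cells is $\lambda^{O(\bar L^2D^2)}$.

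A window has $g\le2T^\gamma$ blocks. At each level, the sum of $g^2$ over the windows is thus at most $2NT^\gamma$. For each cell, the calls to (F1) and (F2) and the power series recursions therefore take $NT^\gamma\lambda^{O(\bar LD^2)}$ arithmetic operations.

**Step 4.** It remains to bound the precision. Round all stored coefficients to polylogarithmically many bits, and round the entries of the guide to rationals with log-error at most $1/(12B)$. The first rounding adds an error $e^{-\lambda}$ per polynomial, which the bounds above absorb. The second keeps all arguments within the radius of Lemma 1. The refinements and the tubes are then exact computations on rationals of polylogarithmic length.

For an expansion, give polynomials and series the norm equal to the sum of their absolute coefficients. Let $H\ge1$ bound the norms of the inputs $f_i-\widehat f_i$, and replace $z$ by $z/(n^{10}H)$. The recursions have depth at most $n^3$. They only add series with positive constant terms, or multiply such a series by the exponential of an input. Every intermediate series is therefore a positive number times $1+O(n^{-6})$ in norm.

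In floating point arithmetic with relative error $u$ per series operation, one step thus changes a relative error $e$ to at most $\{1+O(n^{-6})\}e+O(u)$. The final logarithm has error at most $n^Cu$. Undoing the substitution multiplies coefficients and errors by at most $(n^{10}H)^{2\lambda}$. Over $O(\bar L)$ expansions, numbers of $\lambda^{O(\bar LD)}$ bits suffice. The stated running time follows. $\square$

### A.5 Proof of Theorem 4

Take $m=\lceil C_1D\epsilon^{-2}\log(DT/\epsilon)\rceil$. For a large absolute constant $C_1$, we have
$$N\ge\max(16D,400,1/\epsilon),\qquad m\ge8(3D+2)\epsilon^{-2}\log N .$$
Run Algorithm 1 with $K=k$, $n=\max(N,n_0)$, and $\gamma/2$ in place of $\gamma$. Any fixed power of $\log(2T/\epsilon^2)$ is at most a constant times $(T/\epsilon^2)^{\gamma/2}$. Theorem 3 therefore gives the running time. It also gives $\mathcal L(\widehat\theta)\ge\mathcal L(\theta^*)-1$ with probability at least $1-1/N$.

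Round $\widehat\theta$ to $\theta'$ by (1), with $N$ in place of $n$. Then $\mathcal L(\theta')\ge\mathcal L(\theta^*)-2$, and the two trajectory laws are within $\epsilon/2$ in total variation.

A fixed grid point $\theta$ whose law is at distance more than $\epsilon/2$ from that of $\theta^*$ satisfies
$$\sum_w\sqrt{p_\theta(w)p_{\theta^*}(w)}\le\sqrt{1-\epsilon^2/4}\le e^{-\epsilon^2/8}.$$
Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\{\mathcal L(\theta)\ge\mathcal L(\theta^*)-2\}\le e^{1-m\epsilon^2/8}.$$
A union bound over at most $N^{3D}$ grid points shows that $\theta'$ is such a point with probability at most $1/N$. The total failure probability is at most $2/N<0.01$. $\square$

### A.6 Auxiliary lemma

**Lemma 2.** *Let $1\le r\le k$, let $V$ be a real $r\times k$ matrix, and put $\Sigma_w=\mathrm{diag}(A_w\mathbf 1)$.*

*(a) For a nonnegative $r\times k$ matrix $U$, $\mathrm{vol}(U)$ is at most the product of its row sums. If its rows $U_i$ are probability vectors, then $\mathrm{vol}(U)\le1-\langle U_i,U_j\rangle$ for $i\neq j$.*

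*(b) We have $\mathrm{vol}(VA_w)\le\mathrm{vol}(V\Sigma_w)$, and $\sum_{|w|=\ell}\mathrm{vol}(V\Sigma_w)^{1/r}\le\mathrm{vol}(V)^{1/r}$.*

*(c) For $\theta\in\Theta_k^+$ and nonempty $w$, there is a row-stochastic $r\times k$ matrix $U_w$ such that, for every $k\times k$ matrix $A'$,*
$$\mathrm{vol}(VA_wA')\le\mathrm{vol}(V\Sigma_w)\Big\{\mathrm{vol}(U_wA')+n^C\frac{\sigma_{r+1}(A_w)}{\|A_w\|}\|A'\|^r\Big\}.$$

**Proof.** For (a), bound each determinant by the permanent. For probability vectors, the sum of these permanents is the probability that independent draws from the rows are distinct. Both statements follow.

Next, write $A_w=\Sigma_wP$ with $P$ stochastic. For a set $\mathcal S$ of $r$ indices, let $P_{\mathcal S}$ consist of those rows of $P$, and let $(V\Sigma_w)^{\mathcal S}$ consist of those columns of $V\Sigma_w$. The Cauchy–Binet formula gives
$$\mathrm{vol}(VA_wA')\le\sum_{\mathcal S}|\det(V\Sigma_w)^{\mathcal S}|\,\mathrm{vol}(P_{\mathcal S}A'). \tag{16}$$
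Taking $A'=\mathrm{Id}$ and using (a) proves the first part of (b).

The quantity $\mathrm{vol}(V)$ is the Lebesgue volume of the zonotope $\sum_a[0,V^a]$ generated by the columns of $V$ (Shephard, 1974). Since $\sum_{|w|=\ell}\Sigma_w=\mathrm{Id}$, this zonotope is the Minkowski sum of those of the matrices $V\Sigma_w$. The Brunn–Minkowski inequality states that the $r$th root of volume is superadditive under Minkowski sums of compact convex sets in $\mathbb R^r$. This proves the second part of (b).

For (c), let $\bar P$ be a best approximation of $P$ of rank at most $r$. By (2),
$$\|P-\bar P\|\le n^C\sigma_{r+1}(A_w)/\|A_w\| .$$
Choose $\mathcal S_0$ to maximize $\mathrm{vol}(\bar P_{\mathcal S})$. The exterior products of the rows of the matrices $\bar P_{\mathcal S}$ are all proportional. Hence $\mathrm{vol}(\bar P_{\mathcal S}A')\le\mathrm{vol}(\bar P_{\mathcal S_0}A')$ for every $\mathcal S$ and $A'$. Replacing $\bar P$ by $P$ changes each side by at most $C\|P-\bar P\|\,\|A'\|^r$. Substituting into (16), with $U_w=P_{\mathcal S_0}$, proves (c). $\square$
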